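# The Price of Reusing the Batch in Variance Reduced Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2020) analyze two versions of variance reduced temporal difference learning (VRTD). The inner loop of one draws fresh samples, and that of the other resamples the batch already used for centering. We ask what this reuse costs. We determine, up to universal constants, the largest stepsize at which unprojected VRTD with batch size $M$ is stable on every problem with discount factor $\gamma$. It is $\Theta(1)$ with fresh i.i.d. samples, $\Theta(\sqrt{1-\gamma})$ with a reused i.i.d. batch of any size $M\ge2$, and $\Theta(1-\gamma)$ with a reused Markovian batch of size $M\ge(1-\gamma)^{-2}$. In particular, reuse alone can make on-policy learning from i.i.d. data diverge in expectation. Below the i.i.d. thresholds, we prove dimension-free linear convergence to a neighborhood of the TD fixed point for every batch size, with an additional error from reuse of order only $1/M^2$. The main tool is a norm that weights the Hoeffding components of the iterate by their degree, with a weight that decreases over the epoch.

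## 1 Introduction

Temporal difference (TD) learning (Sutton, 1988) estimates the value of a policy from observed transitions. With linear features it converges on on-policy data (Tsitsiklis and Van Roy, 1997), but a constant stepsize leaves an error proportional to that stepsize (Bhandari et al., 2018). To reduce this error, Korda and La (2015) centered the updates with a batch average, following SVRG (Johnson and Zhang, 2013). Xu et al. (2020) reanalyzed the method and named it VRTD.

Their two algorithms obtain inner-loop samples differently. On a Markovian trajectory, the inner loop resamples the current batch. On i.i.d. data, they note that doing so would create a bias, and they draw new samples instead. Their guarantees require a stepsize $\alpha\lesssim\lambda$ and a batch size $M\gtrsim\lambda^{-2}$, where $\lambda$ is an unknown and often tiny eigenvalue. The version with reuse also requires a projection. These conditions hide any difference in stability between the two designs, which leads to the following questions.

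- Does reusing an i.i.d. batch merely add a small error, or can it destroy convergence?
- Can VRTD with reuse run at an arbitrary batch size, without projection or knowledge of $\lambda$? How large may the stepsize be?
- Does the answer change when the batch is a segment of a trajectory?

### 1.1 Our Contributions

Table 1 gives the answers. We call a stepsize *safe* if VRTD is mean-square stable with it on every problem with the given discount factor.

For i.i.d. samples, reuse lowers the largest safe stepsize from order $1$ to order $\sqrt{1-\gamma}$, and enlarging the batch does not restore it. Below the threshold we give a finite-time bound for all $M\ge1$. Its variance term is tight, and its reuse term is tight in the worst case when $\alpha\lambda M\le1$.

For Markovian samples, a stepsize of order $1-\gamma$ is safe for every batch size and mixing time. For large batches this order is optimal, because the control variate itself causes divergence above it.

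The difficulty is that the matrix of a small batch can be unstable, while the iterate depends on every sample in that batch. We control this dependence without any concentration inequality. This is why neither the dimension nor a minimum batch size appears.

**Table 1.** Here $H=1/(1-\gamma)$, $\eta=\min\{\alpha,1/(\lambda M)\}$, and $\sigma^2$ is the noise variance at the fixed point. The last two columns are proved in this paper, without projection.

| Inner-loop samples | Earlier conditions | Largest safe stepsize | Limiting error |
|---|---|---|---|
| Fresh i.i.d. | $\alpha=1/16$, epoch length $32/\lambda$ (Mustafin et al., 2024) | $\Theta(1)$ for all $M$ | $O(\sigma^2\eta/\lambda)$ |
| Reused i.i.d. | Set aside by Xu et al. (2020) | $\Theta(H^{-1/2})$ for all $M\ge2$ | $O(\sigma^2(\eta+H\eta^2)/\lambda)$ |
| Reused Markovian | $\alpha\lesssim\lambda$, $M\gtrsim\lambda^{-2}$, projection (Xu et al., 2020) | $\Omega(H^{-1})$ for all $M$, and $\Theta(H^{-1})$ for $M\ge H^2$ | Finite |

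### 1.2 Related Work

**Variance reduced TD.** Khamaru et al. (2020) and Li et al. (2021) obtain instance-optimal statistical errors using fresh inner-loop samples and tuned epochs. We do not improve their leading terms. Ma et al. (2020) carry batch reuse over to off-policy TDC. Du et al. (2017) and Mustafin et al. (2024) treat a fixed dataset with a nonsingular matrix, and prove convergence to the solution of that dataset. The latter paper is closest to ours. It also identifies the endpoints of a trajectory as an obstacle, and compensates with a stepsize that depends on the smallest eigenvalue.

**Stepsizes for vanilla TD.** Problem-independent stepsizes are known for i.i.d. samples that are each used once (Lakshminarayanan and Szepesvári, 2018; Samsonov et al., 2024). Kobeissi and Berthier (2026) locate the threshold at $2/(1+\gamma)$. The unprojected Markovian analyses of Srikant and Ying (2019) and Lee and Orabona (2026) use stepsizes that depend on the mixing time.

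**Data reuse.** Stability analyses of multi-pass SGD on convex losses (Hardt et al., 2016; Vary et al., 2026) rely on nonexpansive updates, a property that TD lacks. Nakul et al. (2026) design a replay schedule for Markovian buffers.

**Techniques.** We use the decomposition of Hoeffding (1948) and Efron and Stein (1981). Changing a norm along an evolution is familiar from hypercontractivity (Gross, 1975). The quadratic form $f$ below is that of Liu and Olshevsky (2021). Telescoping TD errors along an arbitrary sequence goes back to Schapire and Warmuth (1996), and semidefinite bounds on iterate covariances are standard in least squares (Bach and Moulines, 2013).

## 2 Problem Formulation and Preliminaries

### 2.1 On-policy Evaluation

A fixed policy induces a Markov chain with bounded, possibly random rewards. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Values are approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. A *problem* is any such model that satisfies the following assumptions.

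**Assumption 1 (Ergodicity).** The chain is finite, irreducible and aperiodic.

**Assumption 2 (Features).** The vectors $\phi(s)$ span $\mathbb R^d$ and satisfy $\|\phi(s)\|\le1$.

Norms are Euclidean unless marked. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

### 2.2 TD Learning with Linear Features

For a transition $z=(s,r,s')$, put
$$\phi_z=\phi(s),\qquad \delta_z=\phi(s)-\gamma\phi(s'),\qquad B_z=\phi_z\delta_z^\top .$$
The pseudo-gradient is $g_z(\theta)=r\phi_z-B_z\theta$. With expectations taken over a stationary transition, define
$$B=\mathbb EB_z,\qquad f(x)=x^\top Bx,\qquad \lambda=\min_{\|x\|=1}f(x).$$

The variables $u=\phi(s)^\top x$ and $u'=\phi(s')^\top x$ have the same law, and
$$2u(u-\gamma u')=(u-\gamma u')^2+(1-\gamma^2)u^2+\gamma^2(u^2-u'^2).\tag{1}$$
Together with $\mathbb Euu'\le\mathbb Eu^2$, this gives
$$\mathbb E\|B_zx\|^2\le\mathbb E(\delta_z^\top x)^2\le2f(x),\qquad \mathbb E(\phi_z^\top x)^2\le Hf(x),\qquad f(x)\le2\|x\|^2.\tag{2}$$
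In particular $\lambda>0$. The TD fixed point is $\theta^*=B^{-1}\mathbb E[r\phi_z]$. The noise $\xi(z)=g_z(\theta^*)$ has mean zero, and we set $\sigma^2=\mathbb E\|\xi\|^2$.

## 3 The Variance Reduced TD Algorithm

### 3.1 Three Sampling Schemes

Epoch $m$ of VRTD proceeds as follows.

1. Obtain a batch $z_1,\dots,z_M$ and set $\theta_0=\tilde\theta_{m-1}$.
2. For $t=0,\dots,M-1$, obtain a sample $\zeta_t$ and set
$$\theta_{t+1}=\theta_t+\alpha\Big(g_{\zeta_t}(\theta_t)-g_{\zeta_t}(\theta_0)+\frac1M\sum_{i=1}^Mg_{z_i}(\theta_0)\Big).$$
3. Set $\tilde\theta_m=\theta_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,M\}$.

In the **fresh** scheme, all $z_i$ and $\zeta_t$ are independent stationary transitions. This is Algorithm 1 of Xu et al. (2020). In the **reused** scheme, each epoch gets a new i.i.d. batch, and $\zeta_t=z_{j_t}$ for independent uniform indices $j_t$. The **Markovian** scheme resamples in the same way, but its batches are consecutive segments of one trajectory. This is their Algorithm 2 without the projection.

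A hat denotes an average over the batch. With $x_t=\theta_t-\theta^*$ and $y=x_0$, the update reads
$$x_{t+1}=x_t-\alpha B_{\zeta_t}(x_t-y)-\alpha\hat By+\alpha\hat\xi.\tag{3}$$

### 3.2 Safe Stepsizes

Fix a scheme, $M$ and $\gamma$. We call $\alpha$ **safe** if $\mathbb E\|\tilde\theta_m\|^2\to0$ for every problem with zero rewards and every initialization. By linearity, this says that any two runs on the same samples merge in mean square.

With zero rewards, multiplying the features by $a<1$ has the same effect as replacing $\alpha$ by $a^2\alpha$. The safe stepsizes therefore form an interval, whose supremum we denote by $\alpha^*$.

## 4 Main Results

### 4.1 VRTD with i.i.d. Samples

TD is stable because the last term of (1) has mean zero. Under reuse, $x_t$ depends on the transition being evaluated, and this cancellation fails. Informally, a sample moves the iterate and is then evaluated at the moved point, so its effective weight changes by an amount of order $\alpha$. The reweighted data are no longer on-policy.

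To measure this dependence, let $\mathbb E_i$ integrate out $z_i$. A square-integrable vector $X$, depending on the batch and on further independent randomness, has the orthogonal decomposition
$$X=\sum_{S\subseteq\{1,\dots,M\}}X_S,\qquad X_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,X .$$
We call $|S|$ the degree of $X_S$. For $w\ge1$, define
$$\langle X,Y\rangle_w=\sum_Sw^{|S|}\,\mathbb E[X_S^\top Y_S],\qquad f_w(X)=\sum_Sw^{|S|}\,\mathbb Ef(X_S).$$

**Lemma 1.** *Let the batch be i.i.d., and let $\kappa\ge1$ satisfy*
$$\mathbb E(\phi_z^\top x)^2\le\kappa f(x)\quad\text{for all }x.\tag{4}$$
*Write $N(w)=\|X\|_w^2$. Then*
$$\langle X,\hat BX\rangle_w\ge\frac34f_w(X)-\frac{8(\kappa+w^2)}MN'(w),\qquad \frac1M\sum_i\|B_{z_i}X\|_w^2\le4wf_w(X)+\frac{8w}MN'(w).$$

Both $\kappa=H$ and $\kappa=\max\{1,1/\lambda\}$ always satisfy (4).

Lemma 1 bounds the effect of reuse by a multiple of $N'(w)$, so we can pay for it by lowering $w$. At the start of an epoch the iterate does not depend on the batch, and a large $w$ costs nothing. At the end, $w=1$ gives the mean squared error. On the time scale $\alpha t/M$, the required decrease is the Riccati equation $\dot w=-C(\kappa+w^2)$. Run backward from $w=1$, its solution exists for a time of order $\kappa^{-1/2}$. This explains the stepsize in our first theorem.

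**Theorem 1.** *For the fresh scheme let $\kappa=1$, and for the reused scheme let $\kappa\ge1$ satisfy (4). Suppose $\alpha\le c/\sqrt\kappa$, and put $\eta=\min\{\alpha,1/(\lambda M)\}$. Then for all $M,m\ge1$,*
$$\mathbb E\|\tilde\theta_m-\theta^*\|^2\lesssim\frac1\lambda\Big(1-\frac{\min\{1,\alpha\lambda M\}}{512}\Big)^m\|\tilde\theta_0-\theta^*\|^2+\frac{\sigma^2}\lambda\big(\eta+\kappa\eta^2\big).\tag{5}$$
*Moreover,*
$$\frac1m\sum_{k<m}\mathbb Ef(\tilde\theta_k-\theta^*)\lesssim\Big(1+\frac1{\alpha M}\Big)\frac{\|\tilde\theta_0-\theta^*\|^2}m+\sigma^2(\alpha+\kappa\alpha^2).\tag{6}$$

For large batches, the variance term in (5) is $\sigma^2/(\lambda^2M)$, whereas the reuse term is $\kappa\sigma^2/(\lambda^3M^2)$. The reused scheme needs half as many samples per epoch, and its error bound has the same order as that of the fresh scheme once $M\ge\kappa/\lambda$.

The variance term cannot be improved. Take a single state with random rewards, so that an epoch maps $y$ to $qy+(1-q)\hat\xi/\lambda$ with $q=(1-\alpha\lambda)^\tau$. The limiting error is
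$$\frac{\sigma^2}{\lambda^2M}\cdot\frac{\mathbb E(1-q)^2}{\mathbb E(1-q^2)}\ge\frac{\sigma^2\,\mathbb E(1-q)}{2\lambda^2M}\gtrsim\frac{\sigma^2\eta}\lambda .$$
This is why (5) does not contain the smaller $O(\alpha/M)$ term stated by Xu et al. (2020). Mustafin et al. (2024) have also disputed the complexity stated in that paper.

The next theorem shows that the stepsize restriction and the reuse term are both necessary, even when successive states of the chain are independent.

**Theorem 2.** *Consider the reused scheme with any $M\ge2$ and $\alpha\le1$.*

*(a) If $\alpha\ge100/\sqrt H$, there is a problem with zero rewards on which $\|\mathbb E\tilde\theta_m\|$ grows exponentially from some initialization.*

*(b) There is a problem with $\sigma>0$ and $\eta=\alpha$ on which $\liminf_m\|\mathbb E\tilde\theta_m-\theta^*\|^2\gtrsim\sigma^2H\eta^2/\lambda$.*

**Corollary 1.** *The fresh scheme has $\alpha^*=\Theta(1)$ for all $M\ge1$. The reused scheme has $\alpha^*=\Theta(\sqrt{1-\gamma})$ for all $M\ge2$.*

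*Proof.* Theorem 1 gives both lower bounds. For the upper bounds, take two independent equiprobable states with features $\pm1$, so that $B=1$. Applying Jensen's inequality to (3), first over the inner samples and then over the batch, gives $\mathbb Ex_t^2\ge(1-\alpha)^{2t}y^2$ in either scheme. Hence $\alpha^*\le2$. This settles the fresh scheme, and the reused scheme for $H<10^4$. Theorem 2(a) covers $H\ge10^4$. ∎

### 4.2 VRTD with Markovian Samples

Along a trajectory, the last term of (1) telescopes to two endpoint terms. Consecutive batches share an endpoint, but they evaluate it at different iterates, so these terms do not cancel exactly. We show that the mismatch is small relative to the decrease achieved within the epoch.

**Theorem 3.** *Consider the Markovian scheme with $\alpha\le c(1-\gamma)$ and any $M\ge1$. With zero rewards,*
$$\mathbb E\big[\tilde\theta_m\tilde\theta_m^\top\mid\text{trajectory}\big]\preceq2\|\tilde\theta_0\|^2I$$
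*for every trajectory, and $\mathbb E\|\tilde\theta_m\|^2\to0$ geometrically. With bounded rewards, $\sup_m\mathbb E\|\tilde\theta_m-\theta^*\|^2<\infty$.*

The geometric rate depends on the problem, and we do not quantify it. The stepsize depends only on $\gamma$, and its order is optimal.

**Theorem 4.** *Let $H\ge300$, $M\ge H^2$ and $\alpha=300/H$. There is a problem with $d=2$ and zero rewards on which $\mathbb E\|\tilde\theta_m\|^2$ grows exponentially under the Markovian scheme, from some initialization.*

**Corollary 2.** *The Markovian scheme has $\alpha^*=\Theta(1-\gamma)$ for all $M\ge(1-\gamma)^{-2}$.*

*Proof.* For $H\ge300$, combine Theorems 3 and 4. For $H<300$, one state with feature $1$ has epoch multiplier $(1-\alpha/H)^\tau$, so $\alpha^*\le2H\lesssim1/H$. ∎

The two divergence results have different causes. Theorem 2 concerns the mean iterate and needs no temporal dependence. In Theorem 4 the chain mixes slowly, and the control variate injects noise into a direction that the current batch barely damps.

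## 5 Conclusion

The source of the inner-loop samples determines the stability of VRTD. Fresh samples, a reused i.i.d. batch and a long reused trajectory segment allow stepsizes of order $1$, $\sqrt{1-\gamma}$ and $1-\gamma$, respectively. Below these levels, stability requires neither a projection nor a minimum batch size. We leave open the Markovian threshold for intermediate batch sizes and an explicit Markovian counterpart of (5).

# Supplementary Materials

## A Counterexamples

### A.1 Proof of Theorem 2

**Step 1: The problem.** A state consists of a mark $\chi\in\{0,1\}$, a sign $\pm$ and a label $l\in\{1,\dots,L\}$. Every row of the transition matrix is uniform. For $h\in[0,1]$ and $0<\varepsilon\le1/4$, let
$$\phi=(\varepsilon u,v)\in\mathbb R\times\mathbb R^L,\qquad u=1+h(2\chi-1),\qquad v=\pm\chi\,\mathbf e_l/\sqrt2 .$$
Then $B=\operatorname{diag}\big(\varepsilon^2(1+h^2-\gamma),\,I/(4L)\big)$. Below, $o(1)$ refers to taking $L$ large and then $\varepsilon$ small, with all other parameters fixed.

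Given the batch and $\tau$, the mean of $x_\tau$ is
$$(I-\alpha\hat B)^\tau y+\alpha\sum_{t<\tau}(I-\alpha\hat B)^t\hat\xi.\tag{7}$$
Flipping all signs shows that $\mathbb E(I-\alpha\hat B)^\tau$ is block diagonal. Hence the first coordinate $p_m$ of $\mathbb E\tilde\theta_m-\theta^*$ satisfies $p_m=\rho p_{m-1}+\beta$. Here $\rho$ is the top left entry of $\mathbb E(I-\alpha\hat B)^\tau$, and $\beta$ is the first coordinate of the mean of the second term of (7).

**Step 2: Computing the multiplier.** With primes denoting next states, write
$$\hat B=\begin{pmatrix}\varepsilon^2a&\varepsilon b^\top\\ \varepsilon\tilde b&D\end{pmatrix},$$
where $a,b,\tilde b,D$ are the batch averages of $u(u-\gamma u')$, $u(v-\gamma v')$, $v(u-\gamma u')$ and $v(v-\gamma v')^\top$. Their norms are bounded uniformly in $L$. Expanding the matrix power gives
$$[(I-\alpha\hat B)^\tau]_{11}=1-\varepsilon^2\alpha\tau a+\varepsilon^2\alpha^2\sum_{k=0}^{\tau-2}(\tau-1-k)\,b^\top(I-\alpha D)^k\tilde b+O(\varepsilon^4).$$

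With probability $1-o(1)$, independently of marks and signs, the $2M$ labels in the batch are distinct. On this event $Dv_i=v_i/(2M)$ and $b^\top v_i=\chi_iu_i/(2M)$. Therefore
$$\mathbb E\,b^\top(I-\alpha D)^k\tilde b=\Big(1-\frac\alpha{2M}\Big)^k\frac{(1+h)(1+h-\gamma)}{4M}+o(1).$$
Put $\bar\tau=(M+1)/2$ and
$$\omega=\frac\alpha{4M\bar\tau}\,\mathbb E\sum_{k=0}^{\tau-2}(\tau-1-k)\Big(1-\frac\alpha{2M}\Big)^k.$$
The powers lie in $[1/2,1]$, and $\mathbb E\,\tau(\tau-1)/2=(M^2-1)/6$. Since $M\ge2$, we get $\alpha/48\le\omega\le\alpha/12$. Altogether,
$$\rho=1-\varepsilon^2\alpha\bar\tau\big[1+h^2-\gamma-\omega(1+h)(1+h-\gamma)+o(1)\big].\tag{8}$$

**Step 3: Divergence.** Take zero rewards, so that $\beta=0$, and take $h=H^{-1/2}$. The bracket in (8) is at most $2h^2-\omega h+o(1)$, which is negative when $\alpha\ge100h$. Thus $\rho>1$, proving (a).

**Step 4: Bias.** Take $h=0$ and $r=2\chi-1$. Then $\theta^*=0$ and $0<\sigma^2\le1$. For small $\varepsilon$, we have $\lambda=\varepsilon^2/H$ and $\eta=\alpha$. Also $\hat\xi=(\varepsilon\hat r,H\tilde b)$ with $\mathbb E\hat r=0$.

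The first row of $(I-\alpha\hat B)^t$ is
$$\Big(1+O(\varepsilon^2),\ -\alpha\varepsilon\, b^\top\sum_{k<t}(I-\alpha D)^k+O(\varepsilon^3)\Big).$$
Step 2 now gives $\beta=-\varepsilon\alpha\bar\tau(\omega+o(1))$ and $1-\rho=\varepsilon^2\alpha\bar\tau\big((1-\omega)/H+o(1)\big)$. So $0<\rho<1$, and
$$\lim_mp_m^2=\frac{\beta^2}{(1-\rho)^2}=(1+o(1))\frac{\omega^2H}{(1-\omega)^2\lambda}\gtrsim\frac{\sigma^2H\alpha^2}\lambda.\qquad∎$$

### A.2 Proof of Theorem 4

**Step 1: The problem.** Let $v_i=(-1)^i$ for $0\le i<M$, except that $v_{M-1}=0$ if $M$ is odd. Set $v_M=1$. Consider a deterministic cycle on $\{0,\dots,2M-1\}$, started at $0$, with features
$$\phi(i)=(1,v_i)/\sqrt2,\qquad\phi(M+i)=(v_i,1)/\sqrt2\qquad(0\le i<M).$$
Even epochs are odd epochs with the coordinates exchanged, so it suffices to study the first epoch. Since $\sum_{i<M}v_i=0$, we have $\hat B=\operatorname{diag}(1/(2H),b)$ for some $b\in[1/4,1]$.

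**Step 2: Growth in one epoch.** Fix $y$. By (3), $\mathbb Ex_{t,2}=(1-\alpha b)^ty_2$ and
$$x_{t+1,1}=\Big(1-\frac\alpha{2H}\Big)x_{t,1}-\frac\alpha2(v_{j_t}-\gamma v_{j_t+1})(x_{t,2}-y_2),$$
where $j_t$ is uniform on $\{0,\dots,M-1\}$.

The last term is a martingale difference. The average of $(v_j-\gamma v_{j+1})^2$ is at least $1/2$. For $t\ge4/\alpha$, Jensen's inequality gives $\mathbb E(x_{t,2}-y_2)^2\ge y_2^2/4$. For such $t$, the martingale difference has second moment at least $\alpha^2y_2^2/32$.

Let $n=\lceil H/(2\alpha)\rceil$. Then $(1-\alpha/(2H))^{2k}\ge1/2$ for $k<n$, and the hypotheses give $n+4/\alpha\le M/2$. Keeping only the last $n$ differences yields $\mathbb Ex_{T,1}^2\ge\alpha Hy_2^2/128$ for $T\ge M/2$. Consequently
$$\mathbb Ex_{\tau,1}^2\ge\tfrac{300}{256}\,y_2^2 .$$
Alternating the coordinates from $\tilde\theta_0=(0,1)$ gives $\mathbb E\|\tilde\theta_m\|^2\ge(300/256)^m$.

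**Step 3: Aperiodicity.** Let the chain stay in place with probability $\varepsilon>0$, chosen so that $(1-\varepsilon)^M\cdot300/256>1$. It follows the cycle for $m$ epochs with probability $(1-\varepsilon)^{mM}$, so the growth remains exponential. ∎

## B Useful Lemmas

### B.1 Proof of Lemma 1

Fix $i$, and abbreviate $\phi=\phi_{z_i}$ and $\delta=\delta_{z_i}$. Define the commuting self-adjoint operators
$$W_i=\mathbb E_i+w(I-\mathbb E_i),\qquad R_i=\prod_{k\ne i}W_k^{1/2}.$$
Then $\langle X,Y\rangle_w=\mathbb E[(W_iR_iX)^\top R_iY]$, and $R_i$ commutes with multiplication by $B_{z_i}$.

Split $R_iX=Q+D$ with $Q=\mathbb E_iR_iX$. Put $q^2=\mathbb Ef(Q)$ and $d_i^2=\mathbb E\|D\|^2$. Orthogonality gives
$$f_w(X)=q^2+w\,\mathbb Ef(D),\qquad\sum_id_i^2=\sum_S|S|w^{|S|-1}\mathbb E\|X_S\|^2=N'(w).\tag{9}$$

Since $Q$ is independent of $z_i$, (2) and (4) give
$$\mathbb E[Q^\top B_{z_i}Q]=q^2,\qquad\mathbb E(\phi^\top Q)^2\le\kappa q^2,\qquad\mathbb E(\delta^\top Q)^2\le2q^2.$$
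Using $\|\phi\|\le1$, $\|\delta\|\le2$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\langle X,B_{z_i}X\rangle_w&=\mathbb E\big[\phi^\top(Q+wD)\;\delta^\top(Q+D)\big]\\
&\ge q^2-(2\sqrt\kappa+\sqrt2w)\,qd_i-2wd_i^2\\
&\ge\tfrac34q^2-(8\kappa+4w^2+2w)d_i^2\\
&\ge\tfrac34f_w(X)-8(\kappa+w^2)d_i^2 .
\end{aligned}$$
The last line uses $q^2\ge f_w(X)-2wd_i^2$ and $w\ge1$. Similarly,
$$\|B_{z_i}X\|_w^2\le w\,\mathbb E\big(\delta^\top(Q+D)\big)^2\le4wq^2+8wd_i^2\le4wf_w(X)+8wd_i^2.$$
Average over $i$ and apply (9). ∎

### B.2 A Forced Inner Loop

In either i.i.d. scheme, consider the recursion
$$X_{t+1}=X_t-\alpha B_{\zeta_t}X_t+\alpha\hat h_t+\alpha\tilde n_t,\qquad\tilde n_t=n_t(\zeta_t)-\mathbb E[n_t(\zeta_t)\mid\text{batch}].\tag{10}$$
Here $X_0$ is deterministic, $h_t$ and $n_t$ are deterministic functions of a transition, and $\mathbb Eh_t=0$. We allow up to $2M$ steps on the same batch.

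Let $\kappa$ and $\alpha$ be as in Theorem 1, and put $K=1+34\alpha\kappa$. Since $\alpha K\le c+34c^2$, we can make $\alpha K$ smaller than any given universal constant. In particular, we assume $\alpha K\le1/850$.

**Lemma 2.** *(a) For every $T\le2M$,*
$$\mathbb E\|X_T\|^2+\alpha\sum_{t<T}\mathbb Ef(X_t)\le\|X_0\|^2+40\alpha^2K\sum_{t<T}\big(\mathbb E\|h_t\|^2+\mathbb E\|n_t\|^2\big).$$
*(b) If $X_0=0$, $h_t=\xi$, $n_t=0$ and $\alpha\lambda M\ge1$, then $\frac1M\sum_{t=1}^M\mathbb Ef(X_t)\lesssim\sigma^2(\eta+\kappa\eta^2)$.*

*Proof.* Let $N_t(w)=\|X_t\|_w^2$. It is increasing and convex in $w$, and $f_w(X_t)\ge\max\{\mathbb Ef(X_t),\lambda N_t(w)\}$.

**Step 1: One update.** Let $1\le w\le5K$. Averaging over the new inner-loop draw gives $\langle X_t,\tilde n_t\rangle_w=0$. The vector $\hat h_t$ has degree one. The vector $\tilde n_t$ has degree one under reuse and degree zero under fresh sampling. Hence
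$$\|\hat h_t\|_w^2=\frac wM\mathbb E\|h_t\|^2,\qquad\|\tilde n_t\|_w^2\le w\,\mathbb E\|n_t\|^2.$$

Under reuse, $j_t$ is independent of the batch and $X_t$, so Lemma 1 bounds $\langle X_t,B_{\zeta_t}X_t\rangle_w$ and $\|B_{\zeta_t}X_t\|_w^2$. Under fresh sampling, the first equals $f_w(X_t)$ and the second is at most $2f_w(X_t)$, so the same bounds hold.

Expand the squared norm of (10), and bound the squared increment by three times the sum of its three squared terms. The coefficient of $f_w(X_t)$ is $-\frac32\alpha+12\alpha^2w\le-\alpha$. The coefficient of $N_t'(w)/M$ is
$$16\alpha(\kappa+w^2)+24\alpha^2w\le17\alpha\kappa+425\alpha K^2\le K .$$
Thus
$$N_{t+1}(w)\le N_t(w)+\frac KMN_t'(w)-\alpha f_w(X_t)+2\alpha\langle X_t,\hat h_t\rangle_w+3\alpha^2w\Big(\frac{\mathbb E\|h_t\|^2}M+\mathbb E\|n_t\|^2\Big).\tag{11}$$
We use the weights $w_t=1+2K(T-t)/M$, which lie in $[1,5K]$ for $0\le t\le T$.

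**Step 2: Proof of (a).** Only the degree-one part of $X_t$ pairs with $\hat h_t$, and its second moment is at most $N_t'(w)$. Therefore
$$2\alpha\langle X_t,\hat h_t\rangle_w\le2\alpha w\sqrt{N_t'(w)\,\mathbb E\|h_t\|^2/M}\le\frac KMN_t'(w)+25\alpha^2K\,\mathbb E\|h_t\|^2.$$
By convexity, $N_t(w)+\frac{2K}MN_t'(w)\le N_t(w+\frac{2K}M)$. So (11) gives
$$N_{t+1}(w_{t+1})\le N_t(w_t)-\alpha\mathbb Ef(X_t)+40\alpha^2K\big(\mathbb E\|h_t\|^2+\mathbb E\|n_t\|^2\big).$$
Sum over $t$, noting that $N_0(w_0)=\|X_0\|^2$ and $N_T(w_T)=\mathbb E\|X_T\|^2$.

**Step 3: Proof of (b).** This time use
$$2\alpha\langle X_t,\hat\xi\rangle_w\le\frac{\alpha\lambda}4N_t(w)+\frac{4\alpha w\sigma^2}{\lambda M}.$$
With $q=1-\alpha\lambda/4\ge1/2$, inequality (11) and convexity give
$$N_{t+1}(w_{t+1})\le qN_t(w_t)-\frac\alpha2\mathbb Ef(X_t)+\frac{5\alpha\sigma^2}{\lambda M}w_{t+1}.$$
Iterating from $N_0=0$ yields
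$$\sum_{t<T}q^{T-1-t}\mathbb Ef(X_t)\le\frac{10\sigma^2}{\lambda M}\sum_{k\ge0}q^k\Big(1+\frac{2Kk}M\Big)\lesssim\frac{\sigma^2\eta}{\alpha\lambda}\Big(1+\frac K{\alpha\lambda M}\Big).$$
Now sum over $T=1,\dots,2M$. Each $t\le M$ receives weight at least $\sum_{k<M}q^k\gtrsim1/(\alpha\lambda)$. Since $K/(\alpha\lambda M)\le1+34\kappa\eta$, the claim follows. ∎

## C Proof of Theorem 1: VRTD with i.i.d. Samples

Condition on the past, so that $y$ is deterministic. Let $\bar x_t=(I-\alpha B)^ty$ be the population path, and put $a_t=\alpha f(\bar x_t)$. By (2), $\|Bx\|^2\le2f(x)$. Hence $\|\bar x_{t+1}\|^2\le\|\bar x_t\|^2-a_t$, and $\sum_ta_t\le\|y\|^2$.

Define the positive semidefinite quadratic forms
$$J(y)=\sum_{t=0}^{M-1}\Big(1-\frac tM\Big)a_t\le\|y\|^2,\qquad Z(y)=\sum_{t=1}^Ma_t,\qquad F(y)=\alpha Mf(y),$$
and the error scale $\Delta=\alpha K\big(Z(y)+F(y)+\alpha M\sigma^2\big)$.

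**Step 1: Deviation from the population path.** By (3), $v_t=x_t-\bar x_t$ satisfies (10) with $v_0=0$, $n_t(z)=B_z(y-\bar x_t)$ and
$$h_t(z)=\begin{cases}\xi(z)-(B_z-B)\bar x_t&\text{(reused)},\\ \xi(z)-(B_z-B)y&\text{(fresh)}.\end{cases}$$
By (2), $\mathbb E\|h_t\|^2+\mathbb E\|n_t\|^2\lesssim\sigma^2+f(\bar x_t)+f(y)$. Applying Lemma 2(a) for each $T\le M+1$ gives
$$\mathbb E\|v_\tau\|^2\lesssim\Delta,\qquad\mathbb EF(v_\tau)=\alpha\sum_{t=1}^M\mathbb Ef(v_t)\lesssim\Delta.\tag{12}$$

**Step 2: Progress within the epoch.** The iterate $x_t$ also satisfies (10). Here $n_t(z)=B_zy$, and $h_t$ equals $\xi$ under reuse and $\xi-(B_z-B)y$ under fresh sampling. Average Lemma 2(a) over $T=\tau$. Using $\mathbb P(\tau>t)=1-t/M$, the bound $f(x_t)\ge\frac12f(\bar x_t)-f(v_t)$ and (12), we obtain
$$\mathbb E\|x_\tau\|^2\le\|y\|^2-\tfrac12J(y)+C\Delta.\tag{13}$$
Since $\mathbb EF(\bar x_\tau)=Z(y)$, (12) also gives
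$$\mathbb EJ(x_\tau)\ge\tfrac12\mathbb EJ(\bar x_\tau)-C\Delta,\qquad\mathbb EF(x_\tau)\le2Z(y)+C\Delta.\tag{14}$$

For $1\le t\le M$, the coefficient of $a_t$ in $\mathbb EJ(\bar x_\tau)$ is $\frac1M\sum_{k<t}(1-k/M)\ge t/(2M)$. Therefore
$$J(y)+\mathbb EJ(\bar x_\tau)\ge\tfrac12Z(y).\tag{15}$$

**Step 3: A Lyapunov function.** Let
$$V(y)=\|y\|^2-\tfrac14J(y)+\tfrac1{64}F(y).$$
Combining (13)–(15),
$$\begin{aligned}
\mathbb EV(x_\tau)-V(y)&\le-\tfrac14J(y)-\tfrac18\mathbb EJ(\bar x_\tau)+\tfrac1{32}Z(y)-\tfrac1{64}F(y)+C\Delta\\
&\le-\tfrac1{32}Z(y)-\tfrac1{64}F(y)+C\Delta .
\end{aligned}$$
Choose $c$ so small that $C\alpha K\le1/128$. Then
$$\mathbb EV(x_\tau)\le V(y)-\tfrac1{128}F(y)+C\alpha M\sigma^2(\alpha+\kappa\alpha^2).\tag{16}$$

Put $\varrho=\min\{1,\alpha\lambda M\}$ and $\Lambda=\max\{1,\alpha\lambda M\}$. From $\lambda\|y\|^2\le f(y)\le2\|y\|^2$ we get
$$\Lambda\|y\|^2\lesssim V(y)\lesssim(1+\alpha M)\|y\|^2\lesssim\frac\Lambda\lambda\|y\|^2,\qquad V(y)\le\frac2\varrho F(y).\tag{17}$$
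Summing (16) over epochs and using (17) proves (6).

**Step 4: Iteration over epochs.** We claim that
$$\mathbb EV(x_\tau)\le\Big(1-\frac\varrho{512}\Big)V(y)+C\alpha M\sigma^2(\eta+\kappa\eta^2).\tag{18}$$
If $\alpha\lambda M\le1$, then $\eta=\alpha$, and (18) follows from (16) and (17).

Otherwise, write $x_\tau=x'+x''$ by linearity. Here $x'$ is obtained from (3) with $\xi$ replaced by $0$, and $x''$ with $y$ replaced by $0$. Inequality (16) with $\sigma=0$ gives $\mathbb EV(x')\le(1-\frac1{256})V(y)$. Lemma 2(b) gives
$$\mathbb EV(x'')\le2\,\mathbb EF(x'')\lesssim\alpha M\sigma^2(\eta+\kappa\eta^2).$$
As $V$ is a positive definite quadratic form, $V(x'+x'')\le(1+\frac1{512})V(x')+513V(x'')$. This proves (18).

Finally, iterate (18), divide by $\Lambda$, and use (17) together with $\varrho\Lambda=\alpha\lambda M$. The result is (5). ∎

## D Proof of Theorem 3: VRTD with Markovian Samples

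Take zero rewards and fix the trajectory $s_0,s_1,\dots$. Epoch $m$ multiplies the iterate by a random matrix $G_m$. It therefore acts on second moments through the order-preserving linear map $\mathcal L_m(\Sigma)=\mathbb E[G_m\Sigma G_m^\top]$. Put
$$P_m=I+\alpha\beta\gamma^2\phi(s_{mM})\phi(s_{mM})^\top,\qquad\beta=\mathbb E\tau/M\le1.$$
We will show that $\mathcal L_m(P_{m-1})\preceq P_m$. Throughout, $\epsilon=\sqrt{\alpha H}\le\sqrt c$ is sufficiently small.

**Step 1: Inequalities for one batch.** Let $\phi_0,\dots,\phi_M$ be the features along batch $m$. For a test vector $p$, put $u_i=\phi_i^\top p$ and $d_i=u_i-\gamma u_{i+1}$, and define
$$e(p)=\frac1M\sum_{i<M}\big[d_i^2+(1-\gamma^2)u_i^2\big],\qquad b_0(p)=\gamma u_0,\qquad b_1(p)=\gamma u_M.$$
Summing (1) gives
$$2p^\top\hat Bp=e(p)+\frac{b_0(p)^2-b_1(p)^2}M.\tag{19}$$
The definition of $e$ and the Cauchy–Schwarz inequality give
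$$\frac1M\sum_{i<M}u_i^2\le He(p),\qquad\|\hat B^\top p\|^2\le4He(p),\qquad|p^\top\hat Bp'|\le\sqrt{He(p)e(p')}.\tag{20}$$

By (1) and $2|u_id_i|\le\sqrt H(d_i^2+u_i^2/H)$, the sequence $(\gamma^2u_i^2)_{i\le M}$ has total variation at most $2\sqrt HMe(p)$. Its minimum is at most $He(p)$. With $\ell=\min\{M,\sqrt H\}$, it follows that
$$\max\{b_0(p)^2,b_1(p)^2\}\le3MHe(p)/\ell.\tag{21}$$

**Step 2: Movement of the test vector.** Let $p_t=(I-\alpha\hat B^\top)^tp$ and $\mathcal E_T=\alpha\sum_{t<T}e(p_t)$. We claim that
$$\|p_t-p\|^2\le20\,\ell\,\mathcal E_T\qquad(0\le t\le T\le M).\tag{22}$$
Summing the increments and using (20) gives $\|p_t-p\|^2\le4\alpha HM\mathcal E_T\le M\mathcal E_T$.

For a second bound, choose $k<T$ minimizing $e(p_k)$, so that $e(p_t-p_k)\le4e(p_t)$ for all $t<T$. By (20),
$$\big|\|p_{t+1}-p_k\|^2-\|p_t-p_k\|^2\big|\le2\alpha|p_t^\top\hat B(p_t-p_k)|+\alpha^2\|\hat B^\top p_t\|^2\le5\alpha\sqrt H\,e(p_t).$$
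Summing outward from $k$ yields $\|p_t-p_k\|^2\le5\sqrt H\mathcal E_T$ for every $t\le T$. Hence $\|p_t-p\|^2\le20\sqrt H\mathcal E_T$. The two bounds together prove (22).

**Step 3: Bounding the endpoint terms.** Let $b$ be $b_0$ or $b_1$. We have
$$|b(p_t)^2-b(p)^2|\le2|b(p_t)|\,\|p_t-p\|+\|p_t-p\|^2,$$
and (21) gives $\frac\alpha M\sum_{t<T}b(p_t)^2\le3H\mathcal E_T/\ell$. By (22) and Cauchy–Schwarz,
$$\frac\alpha M\sum_{t<T}|b(p_t)^2-b(p)^2|\le\big(2\sqrt{60\alpha H}+20\alpha\ell\big)\mathcal E_T\lesssim\epsilon\,\mathcal E_T.\tag{23}$$
Expanding $\|p_{t+1}\|^2$, summing over $t$, and applying (19), (20) and (23), we obtain
$$\|p_T\|^2\le\|p\|^2-(1-C\epsilon)\mathcal E_T+\frac{\alpha T}M\big(b_1(p)^2-b_0(p)^2\big).\tag{24}$$

Let $\bar{\mathcal E}=\mathbb E\mathcal E_\tau$. Averaging (21) and (23) over $T=\tau$ gives $\alpha\beta b_0(p)^2\lesssim H\bar{\mathcal E}/\ell$. So (22) implies
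$$\alpha\beta\,\mathbb E\big[b_0(p_\tau)^2-b_0(p)^2\big]\le2\alpha\beta|b_0(p)|\sqrt{20\ell\bar{\mathcal E}}+20\alpha\ell\bar{\mathcal E}\lesssim\epsilon\,\bar{\mathcal E}.$$
Adding this to the average of (24) gives
$$\mathbb E[p_\tau^\top P_{m-1}p_\tau]\le p^\top P_mp-(1-C\epsilon)\bar{\mathcal E}.\tag{25}$$

**Step 4: Bounding the resampling noise.** Let $y$ be independent of the draws in this epoch, with $\mathbb Eyy^\top=P_{m-1}$. By (3),
$$p^\top x_T=p_T^\top y-\alpha\sum_{t<T}p_{T-1-t}^\top(B_{\zeta_t}-\hat B)(x_t-y),$$
and the summands are martingale differences.

Suppose that $\mathbb Ex_tx_t^\top\preceq2I$ for all $t<T$, which holds for $T=1$. Then $\mathbb E(\delta_{z_i}^\top(x_t-y))^2\le32$ for each $i$, and (20) gives
$$\mathbb E(p^\top x_T)^2\le p_T^\top P_{m-1}p_T+32\alpha H\mathcal E_T.\tag{26}$$
By (24) and $P_{m-1}\preceq(1+\alpha)I$, the right side is at most $(1+\alpha)^2\|p\|^2\le2\|p\|^2$. By induction, (26) holds for all $T\le M$.

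Average (26) over $\tau$, and use (25) and $\bar{\mathcal E}\ge\alpha e(p)$. This yields
$$p^\top\mathcal L_m(P_{m-1})p\le p^\top P_mp-\frac\alpha2e(p).\tag{27}$$
Since $I\preceq P_0$ and $P_m\preceq2I$, the bound for every trajectory follows.

**Step 5: Iteration over epochs.** Let $R_m=P_m-\mathcal L_m\cdots\mathcal L_1(P_0)\succeq0$. By (27),
$$p^\top R_mp\ge\frac\alpha2e(p)+p^\top\mathcal L_m(R_{m-1})p,$$
where $e$ belongs to batch $m$.

Suppose $p^\top R_mp=0$. Then $e(p)=0$, so $p$ is orthogonal to every update direction of epoch $m$. Thus $G_m^\top p=p$, and $p^\top R_{m-1}p=0$. By induction, $p$ is orthogonal to $\phi(s_i)$ for all $i<mM$. Assumption 2 therefore implies that $R_m\succ0$ once all states have been visited.

Choose $k$ so that, from any starting state, $k$ epochs visit all states with probability at least $1/2$. There are finitely many paths of this length, so some $\nu\in(0,1)$ satisfies $R_k\succeq\nu P_k$ on every path that visits all states. By the Markov property,
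$$\mathbb E\tilde\theta_m\tilde\theta_m^\top\preceq2(1-\nu/2)^{\lfloor m/k\rfloor}\|\tilde\theta_0\|^2I.$$

With bounded rewards, each epoch adds a uniformly bounded vector to the error, and later epochs propagate it by the same matrices $G_m$. Apply the last display conditionally on the past to each such vector. Minkowski's inequality and a geometric sum then give $\sup_m\mathbb E\|\tilde\theta_m-\theta^*\|^2<\infty$. ∎
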